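# Thresholded Zero-Variance Approximation in a Reliability Setting with High-Probability Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract** We study importance sampling for the probability $\mu(y)$ that a finite Markov chain started in $y$, such as a highly reliable Markovian system, fails before it regenerates. L'Ecuyer and Tuffin approximate the zero-variance change of measure by substituting a function $v$ for $\mu$. They prove vanishing relative error (VRE) when $v/\mu\to1$ and bounded relative error (BRE) when $v=\Theta(\mu)$, provided that the chain has no high-probability cycle. With such cycles, the variance can be infinite. We show that no assumption on cycles is needed if a bound $\kappa$ on $\max(v/\mu)/\min(v/\mu)$ is known and each ratio $v(y')/v(y)$ is moved toward 1 by up to a factor $\kappa$. For every finite chain, the resulting estimator has relative second moment at most $\kappa^{4\min(m,\ell)}$, where $m$ and $\ell$ count the distinct values of $\mu$ in $(0,1)$ and the distinct positive values of $v$. Its variance never exceeds that of crude Monte Carlo. The sampler remains Markovian, and the cycles need not be located or removed. The bound is optimal in the worst case, up to the constant in the exponent, among rules that see only $v$, $\kappa$, and the transitions out of the current state. For the original estimator with $v=\Theta(\mu)$, we give a necessary and sufficient condition for VRE from all starting states. On a fixed state space with the usual polynomial rates, it holds whenever $v$ is the leading term of $\mu$, whatever the cycles.

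**Keywords** Monte Carlo · rare events · importance sampling · high-probability cycles

## 1 Introduction

The mean time to failure of a repairable system is governed by the probability $\mu_0$ that the system, started with all components working, breaks down before it is again fully repaired. In a dependable system, $\mu_0$ is too small for crude simulation, and the state space is often too large for linear algebra. The usual remedy is importance sampling (IS). Its quality is judged by the behavior of the relative error when a rarity parameter $\varepsilon$ tends to 0. One asks for bounded relative error (BRE) or, better, vanishing relative error (VRE).

Most guarantees of this kind exclude *high-probability cycles*, that is, cycles whose probability does not tend to 0 with $\varepsilon$. Without such cycles, Shahabuddin [12] proved BRE for balanced failure biasing, and Nakayama [9] gave general conditions for BRE. Higher moments are treated in [7]. L'Ecuyer and Tuffin [8] analyzed the *zero-variance approximation* (ZVA), in which an approximation $v$ replaces the unknown failure probability $\mu$ in the ideal change of measure. Their Theorem 1 gives VRE if $v/\mu\to1$, and their Theorem 2 gives BRE if $v=\Theta(\mu)$. Both assume a fixed state space without high-probability cycles.

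Such cycles arise naturally when repairs are deferred or grouped. Juneja and Shahabuddin [4] showed that they can make the variance infinite, and recovered BRE by weakening the failure biasing along them. The work closest to ours is the Path-ZVA method of Reijsbergen, de Boer, Scheinhardt, and Juneja [11]. It attains VRE through a preprocessing phase that searches the relevant part of the state space, removes each high-probability cycle by solving a linear system, and computes a particular $v$ on the modified chain. Its guarantees are asymptotic, for a fixed model structure.

In this paper, as in [8], the function $v$ is given and the chain is left as it is. We change one line of ZVA. If $v(y')/v(y)$ is known to be within a factor $\kappa$ of $\mu(y')/\mu(y)$, we use the value closest to 1 that is compatible with this knowledge. On the logarithmic scale, this is the soft thresholding of Donoho and Johnstone [3]. It also follows the principle of [4] that cycles should be disturbed as little as possible, although it never identifies them.

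Our main result, Theorem 1, states that for every finite chain the thresholded estimator satisfies
$$
\frac{\mathbb E_{\rm is}[X_{\rm is}^2]}{\mu_0^2}\le \kappa^{4\min(m,\ell)}
\qquad\text{whenever}\qquad \kappa\ge\frac{\max (v/\mu)}{\min (v/\mu)} .
$$
Here $m$ is the number of distinct values of $\mu$ in $(0,1)$, and $\ell$ is the number of distinct positive values of $v$. The transition probabilities, the number of states, and the path lengths do not otherwise enter. Both theorems of [8] therefore hold for this estimator with no assumption on cycles. They also hold for systems that grow with $1/\varepsilon$, as long as $\min(m,\ell)$ stays bounded. The additional input is the number $\kappa$. We show that a rule that looks only at $v$ and at the transitions out of the current state cannot guarantee BRE without such information.

Section 2 sets up the model. Section 3 introduces the thresholded scheme and proves the main bound. Section 4 draws the asymptotic consequences, determines when the original ZVA estimator has VRE from all states (given $v=\Theta(\mu)$), and bounds the run length. Section 5 contains counterexamples and a lower bound. Section 6 concludes.

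## 2 Markovian Model of a Highly Reliable System

We use the model of [8]. A state records the number of failed components of each type, and the state space $\mathcal Y$ is finite. Several components may fail or be repaired at once, at arbitrary state-dependent rates $\lambda(y,y')$. The set of states where the system is down is $\mathcal F$. The state with no failed component is written $\mathbf 0$ at the start and $\mathbf 0'$ on return.

Let $\{Y_j,\ j\ge0\}$ be the embedded discrete-time chain, with transition probabilities $p(y,y')$. Let $\tau$ be its hitting time of $\mathcal F\cup\{\mathbf 0'\}$, assumed almost surely finite from every state. Put
$$
\mu(y)=\mathbb P[Y_\tau\in\mathcal F\mid Y_0=y],\qquad \mu_0=\mu(\mathbf 0)\in(0,1).
$$
Nothing else about the system is used. In the examples we name the states freely, since any finite chain without self-loops can be represented with one component type, simultaneous failures, and group repairs.

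Let $\mathcal V=\{y\notin\mathcal F:\mu(y)>0\}$. A transition $(y,y')$ is *useful* if $y\in\mathcal V$ and $p(y,y')\mu(y')>0$. All sums over $y'$ below run over the useful transitions out of $y$. For these, define
$$
r(y,y')=\frac{\mu(y')}{\mu(y)},\qquad q^*(y,y')=p(y,y')\,r(y,y'). \tag{1}
$$
The probabilities $q^*$ form the zero-variance change of measure. We write $\mathbb P^*_y$ and $\mathbb E^*_y$ for the chain that they define, started in $y$. It reaches $\mathcal F$ in finite expected time, because $\mathcal V$ is finite and $\mathcal F$ is accessible from each of its states.

An IS scheme simulates with probabilities $q(y,y')$ that are positive on the useful transitions. It returns
$$
X_{\rm is}=\prod_{j=1}^\tau \frac{p(Y_{j-1},Y_j)}{q(Y_{j-1},Y_j)}
$$
if $\mathcal F$ is reached, and 0 otherwise. This estimator is unbiased. Let $R(y)=\mathbb E_{\rm is}[X_{\rm is}^2\mid Y_0=y]/\mu(y)^2$, so that the relative variance is $R(y)-1$. The ratios in (1) telescope along a path, which gives
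$$
R(y)=\sum_{\pi}\ \prod_{(x,x')\in\pi}\frac{q^*(x,x')^2}{q(x,x')}, \tag{2}
$$
where $\pi$ ranges over the paths of useful transitions from $y$ to $\mathcal F$. We put $\bar R=\max_{y\in\mathcal V}R(y)$.

Our schemes are specified by positive *weights* $w(y,y')$ on the useful transitions:
$$
q(y,y')=\frac{p(y,y')w(y,y')}{Z(y)},\qquad Z(y)=\sum_{y'}p(y,y')w(y,y'). \tag{3}
$$
The other transitions get probability 0. The ideal weights are $w=r$, and we measure the error by
$$
s(y,y')=w(y,y')/r(y,y').
$$
Thus $Z(y)=\sum_{y'}q^*s$ and $q=q^*s/Z$. We omit the arguments $(y,y')$ when they are clear.

## 3 Thresholded Zero-Variance Approximation

Let $v$ be equal to 1 on $\mathcal F$, positive on $\mathcal V$, and zero elsewhere. Put $h=v/\mu$ on $\mathcal V\cup\mathcal F$. For $\kappa\ge1$, we call $v$ *$\kappa$-accurate* if $\max h\le\kappa\min h$. We call it *$\kappa$-accurate along transitions* under the weaker condition that $1/\kappa\le h(y')/h(y)\le\kappa$ for each useful transition. For instance, bounds of the form $v\le\mu\le\kappa v$ give $\kappa$-accuracy.

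The ZVA scheme of [8] uses the weights $\rho(y,y')=v(y')/v(y)$. The *thresholded ZVA* scheme with threshold $\kappa$ uses
$$
w=\begin{cases}\rho/\kappa&\text{if }\rho>\kappa,\\ 1&\text{if }1/\kappa\le\rho\le\kappa,\\ \kappa\rho&\text{if }\rho<1/\kappa.\end{cases} \tag{4}
$$
The two schemes coincide when $\kappa=1$, and they evaluate $v$ at the same states at each step.

We bound the second moment by a Lyapunov inequality, a standard technique [1, 2, 7]. The following form removes the normalizing constant $Z(y)$, so that the inequality can be checked one transition at a time.

**Lemma 1** *Let $g>0$ on $\mathcal V$ and $g\ge1$ on $\mathcal F$. If*
$$
\sum_{y'}q^*(y,y')\left[s(y,y')+\frac{g(y')}{g(y)\,s(y,y')}\right]\le2\qquad\text{for all }y\in\mathcal V, \tag{5}
$$
*then $R\le g$ on $\mathcal V$.*

*Proof* Two nonnegative numbers with sum at most 2 have product at most 1. Hence
$$
\sum_{y'}\frac{(q^*)^2}{q}\,g(y')=\Big(\sum_{y'}q^*s\Big)\Big(\sum_{y'}\frac{q^*g(y')}{s}\Big)\le g(y).
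$$
By induction on $j$, the paths with at most $j$ transitions contribute at most $g(y)$ to (2). Let $j\to\infty$. $\square$

Call the weights *cautious* if $w$ lies between 1 and $r$, endpoints included, on every useful transition. Such weights may push too little, but they never push too much or in the wrong direction. To each useful transition, attach the interval
$$
I(y,y')=\big[u,\ u\max(s,1/s)\big],\qquad\text{where } u=\frac1{\max(\mu(y),\mu(y'))}.
$$
Let $A\subset[1,\infty)$ be the union of these intervals, and let $|A|=\int_A dz/z$ be its logarithmic length.

The logarithmic length of $I(y,y')$ is the error $|\log s|$ made on that transition. The next result says that only the *union* of the intervals matters. An error is paid for once, however often the path repeats it.

**Proposition 1** *For cautious weights and every $y\in\mathcal V$,*
$$
R(y)\le\min\big\{e^{2|A|},\ 1/\mu(y)\big\}, \tag{6}
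$$
*and*
$$
\mathbb E^*_y\sum_{j=1}^{\tau}\big(1-s(Y_{j-1},Y_j)\big)^2\le e^{2|A|}-1. \tag{7}
$$

*Proof* For a useful transition $(y,y')$, write $x=1/\mu(y)$, $x'=1/\mu(y')$, and $t=x'/x=1/r$. Caution means that $s$ lies between 1 and $t$. We therefore have
$$
(1-s)(t-s)\le0,\qquad\text{and}\qquad \sum_{y'}q^*t=\sum_{y'}p\le1. \tag{8}
$$
The first inequality is equivalent to $s+t/s\le1+t$. So $g=1/\mu$ satisfies (5), and $R\le1/\mu$.

For the other bounds, define on $[1,\infty)$
$$
H(x)=\exp\Big(2\int_{A\cap[1,x]}\frac{dz}{z}\Big),\qquad G(x)=x\int_x^\infty\frac{H(z)}{z^2}\,dz .
$$
The function $H$ is continuous, nondecreasing, and piecewise smooth. It is proportional to $z^2$ on every interval contained in $A$. Moreover,
$$
1\le H\le G\le e^{2|A|},\qquad xG'(x)=G(x)-H(x),\qquad G''(x)=-H'(x)/x\ \text{ a.e.}
$$
Put $B=G(x)-H(x)\ge0$, which depends on $y$ but not on $y'$. Let
$$
D=G(x)+B(t-1)-G(x')
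$$
be the gap at $x'$ between $G$ and its tangent at $x$. By Taylor's formula, $D$ is the integral of $|x'-z|H'(z)/z$ over the interval between $x$ and $x'$. We claim that
$$
D\ge H(x)(1-s)^2. \tag{9}
$$

Suppose first that $t\ge1$. Then $1\le s\le t$ and $I(y,y')=[x,sx]\subset[x,x']$. On this interval $H'(z)/z=2H(x)/x^2$, so
$$
D\ge\frac{2H(x)}{x^2}\int_x^{sx}(sx-z)\,dz=H(x)(s-1)^2 .
$$

Suppose next that $t<1$. Then $t\le s\le1$ and $I(y,y')=[x',c]$, where $c=x'/s\le x$. This interval contributes
$$
\frac{2H(c)}{c^2}\int_{x'}^{c}(z-x')\,dz=H(c)(1-s)^2
$$
to $D$. For $z\in[c,x]$, we have $(z-x')/z\ge1-s\ge(1-s)^2$. Hence $[c,x]$ contributes at least $(H(x)-H(c))(1-s)^2$. Adding the two contributions proves (9).

Now use (9), and then the first inequality of (8) in the form $(1-s)^2+t-1\le s(t-1)$:
$$
G(x)s+\frac{G(x')}{s}-2G(x)=\frac{G(x)(1-s)^2+B(t-1)-D}{s}\le B\,\frac{(1-s)^2+t-1}{s}\le B(t-1).
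$$
By the second inequality of (8), the average of the right side under $q^*(y,\cdot)$ is at most 0. Thus $g=G(1/\mu)$ satisfies (5), and $R\le e^{2|A|}$.

Finally, (8), (9), and $H\ge1$ give
$$
\sum_{y'}q^*(1-s)^2\le\sum_{y'}q^*D\le g(y)-\sum_{y'}q^*g(y').
$$
Summing along the chain under $\mathbb P^*_y$ bounds the left side of (7) by $g(y)-G(1)\le e^{2|A|}-1$. $\square$

Let $m$ be the number of distinct values of $\mu$ in $(0,1)$, and let $\ell$ be the number of distinct positive values of $v$.

**Theorem 1** *Apply thresholded ZVA with threshold $\kappa$ to any finite chain as in Section 2.*

*(a) If $v$ is $\kappa$-accurate along transitions, then $R(y)\le\min\{\kappa^{4m},1/\mu(y)\}$ for all $y\in\mathcal V$. In particular, the variance is at most that of crude Monte Carlo.*

*(b) If $v$ is $\kappa$-accurate, then also $R(y)\le\kappa^{4\ell}$ for all $y\in\mathcal V$.*

*Proof* The weight (4) is the point of $[\rho/\kappa,\kappa\rho]$ closest to 1. Since $\rho=r\,h(y')/h(y)$, this interval contains $r$. The weights are therefore cautious, and
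$$
\kappa^{-2}\le\frac{h(y')}{\kappa\,h(y)}\le s\le\frac{\kappa\,h(y')}{h(y)}\le\kappa^2. \tag{10}
$$

(a) Each $I(y,y')$ has logarithmic length at most $2\log\kappa$. If $\mu(y)=\mu(y')$, then $s=1$ and the interval is a point. Otherwise, its left endpoint is the reciprocal of one of the $m+1$ positive values of $\mu$, and not of the smallest one. Hence $|A|\le2m\log\kappa$, and (6) applies. The relative second moment of crude Monte Carlo is $1/\mu(y)$.

(b) Given a useful transition, let $y_+$ be its endpoint with the larger value of $\mu$, and let $y_-$ be the other. Caution gives $s\ge1$ when $y_+=y$, and $s\le1$ when $y_+=y'$. In both cases, (10) yields $\max(s,1/s)\le\kappa h(y_-)/h(y_+)$. Since $1/\mu(y_+)=h(y_+)/v(y_+)$,
$$
I(y,y')\subset\left[\frac{\min h}{v(y_+)},\ \frac{\kappa\max h}{v(y_+)}\right].
$$
There are at most $\ell$ intervals of this form, each of logarithmic length at most $2\log\kappa$. Hence $|A|\le2\ell\log\kappa$. $\square$

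Part (b) is intended for large systems. Suppose that the system fails when $k$ components are down, and that $v$ is $\kappa$-accurate and depends only on the number of failed components. Then $\bar R\le\kappa^{4(k+1)}$, whatever the number of components and the repair rates.

## 4 Asymptotic analysis

We now let the chain, $v$, and $\kappa$ depend on a parameter $\varepsilon\to0$. In the *standard model* [8, 9, 12], the state space is fixed and $\lambda(y,y')=a(y,y')\varepsilon^{b(y,y')}$ for nonnegative constants $a(y,y')$ and $b(y,y')$.

**Definition 1** The estimator has BRE if $\limsup_{\varepsilon\to0}R(\mathbf 0)<\infty$, and VRE if $R(\mathbf 0)\to1$. It has these properties *from all states* if they hold with $\bar R$ in place of $R(\mathbf 0)$.

Theorems 1 and 2 of [8] concern the standard model under the following condition. None of our theorems requires it.

**Assumption 1** Every cycle in $\mathcal V$ has probability $O(\varepsilon^c)$, for some constant $c>0$.

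**Theorem 2** *Consider any family of finite chains, and thresholded ZVA with a threshold $\kappa=\kappa(\varepsilon)$ for which $v$ is $\kappa$-accurate when $\varepsilon$ is small.*

*(a) If $\min(m,\ell)\log\kappa\to0$, we have VRE from all states, and $\mathbb E_{\rm is}|X_{\rm is}/\mu_0-1|^k\to0$ for every $k\ge1$ when $Y_0=\mathbf 0$. Such a threshold exists whenever the state space is fixed and $v/\mu\to1$.*

*(b) If $\min(m,\ell)\log\kappa$ is bounded, we have BRE from all states. When the state space is fixed and $v=\Theta(\mu)$, every sufficiently large constant is such a threshold.*

*Proof* The claims on $\bar R$ follow from Theorem 1. On a fixed state space, $m\le|\mathcal Y|$, while $\max h/\min h$ tends to 1 in case (a) and is bounded in case (b).

It remains to treat the moments in (a). Since $\min(m,\ell)\ge1$, we have $\kappa\to1$. By (10), $q^*/q=Z/s\le\kappa^4\le2$ for small $\varepsilon$. Let $L_j$ be the product of $q^*/q$ over the first $\min(j,\tau)$ transitions. Under IS from any $y\in\mathcal V$, this is the martingale of conditional expectations of $L_\tau=X_{\rm is}/\mu(y)$, and $L_0=1$. By Kolmogorov's inequality, it reaches $[2,\infty)$ with probability at most $\bar R-1$. When it first does so, it is less than 4. The strong Markov property then gives
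$$
\mathbb P_{\rm is}\Big[\sup_jL_j\ge4^i\Big]\le(\bar R-1)^i,\qquad i\ge1.
$$
Since $\bar R\to1$, each moment of $L_\tau$ is bounded for small $\varepsilon$. As $L_\tau\to1$ in probability, the claim follows by uniform integrability. $\square$

Little needs to be known about $v$ to choose the threshold in (a). If the state space is fixed and $v/\mu=1+O(\varepsilon^c)$ for some unknown $c>0$, then $\kappa=1+1/\log(1/\varepsilon)$ will do.

We next ask when the original ZVA estimator has VRE. The condition $v/\mu\to1$ is not necessary [8, Example 2]. Without Assumption 1, it is not sufficient either (Example 1 below). For any weights, let $d(y)$ be the variance of $\log s(y,Y_1)$ under $\mathbb P^*_y$, and put
$$
\Gamma(y)=\mathbb E^*_y\sum_{j=0}^{\tau-1}d(Y_j),\qquad \bar\Gamma=\max_{y\in\mathcal V}\Gamma(y).
$$
For ZVA, $s=h(y')/h(y)$, so $d(y)$ is the variance of $\log h(Y_1)$. The upper bound below is a discrete relative of Khas'minskii's lemma [6] and of the reverse Hölder inequality for exponentials of BMO martingales [5].

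**Theorem 3** *Consider any finite chain, and weights with $1/K\le s\le K$ on all useful transitions. For all $y\in\mathcal V$,*
$$
R(y)\ge\exp\frac{\Gamma(y)}{2K^2},\qquad\text{and}\qquad R(y)\le1+4K^2\,\Gamma(y)\quad\text{if }\ \bar\Gamma\le\frac1{4K^2}.
$$
*In particular, if $\max h/\min h$ stays bounded, then ZVA has VRE from all states if and only if $\bar\Gamma\to0$.*

*Proof* Multiplying the weights out of a state by a constant changes neither $q$ nor $d$. We may thus assume that $\xi=\log s(y,Y_1)$ has mean 0 under $\mathbb P^*_y$, for each $y$. Its values lie in an interval of length $2\log K$, so $|\xi|\le2\log K$.

Let $\Lambda(\theta)=\log\mathbb E^*_ye^{\theta\xi}$. For $0\le\theta\le1$, $\Lambda''(\theta)$ is the variance of $\xi$ under a law whose density with respect to $\mathbb P^*_y$ is at least $K^{-2}$. Hence $\Lambda''(\theta)\ge d(y)/K^2$. Since $\Lambda(0)=\Lambda'(0)=0$, we get $\log Z(y)=\Lambda(1)\ge d(y)/(2K^2)$. By (2) and Jensen's inequality,
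$$
\log R(y)\ge\mathbb E^*_y\sum_{j=1}^\tau\log\frac{Z(Y_{j-1})}{s(Y_{j-1},Y_j)}=\mathbb E^*_y\sum_{j=0}^{\tau-1}\log Z(Y_j)\ge\frac{\Gamma(y)}{2K^2}.
$$

For the upper bound, let $\eta(y)=\sum_{y'}q^*(1-s)^2/s$. Since $(1-s)^2/s=2\cosh\xi-2\le\xi^2e^{|\xi|}$, we have $\eta\le K^2d$. Define
$$
f(y)=\mathbb E^*_y\sum_{j=0}^{\tau-1}\eta(Y_j)\le K^2\Gamma(y)\le\tfrac14,
$$
with $f=0$ on $\mathcal F$, and take $g=1+4f-2f^2$. Fix $y$, and write $\Delta=f(y')-f(y)$ and $c=4(1-f(y))$. Then $\sum_{y'}q^*\Delta=-\eta(y)$, and
$$
\frac{g(y')-g(y)}{s}=c\Delta+\frac{c\Delta(1-s)-2\Delta^2}{s}\le c\Delta+\frac{c^2(1-s)^2}{8s}.
$$
Consequently,
$$
\sum_{y'}q^*\Big[g(y)s+\frac{g(y')}{s}-2g(y)\Big]\le\eta(y)\Big(g(y)-c+\frac{c^2}{8}\Big)=\eta(y)\big(4f(y)-1\big)\le0 .
$$
Lemma 1 gives $R\le g\le1+4K^2\Gamma$. $\square$

To recover Theorem 1 of [8], put $T=\max_{y\in\mathcal V}\mathbb E^*_y\tau$ and note that $\bar\Gamma\le T(\log K)^2$. A cycle has the same probability under $q^*$ as under $p$, and every path of $|\mathcal V|$ transitions within $\mathcal V$ contains a cycle. So $T$ is bounded in the standard model under Assumption 1. If $v$ is $\kappa$-accurate with $\kappa\to1$, then ZVA (with $K=\kappa$) and thresholded ZVA (with $K=\kappa^2$) both have relative variance $O((\log\kappa)^2)$.

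The second assertion of that theorem is that the total probability of the dominant paths is a good choice of $v$. It has a counterpart that needs neither Assumption 1 nor thresholding. What matters is that neighboring states with asymptotically equal values of $\mu$ receive *exactly* equal values of $v$.

**Theorem 4** *Let the state space be fixed, and suppose that $\delta=\max|\log h|\to0$. Suppose that there is a constant $c>0$ such that, for small $\varepsilon$, each useful transition has either $\rho=1$ or $|\log\rho|\ge c$. Then the original ZVA estimator satisfies $\bar R=1+O(\delta)$. In the standard model, these hypotheses hold when $v(y)$ is the leading term $a(y)\varepsilon^{b(y)}$ of $\mu(y)$.*

*Proof* For each useful transition, let $\hat s$ be the point of $[e^{-2\delta},e^{2\delta}]$ closest to $t=1/r$. The auxiliary weights $\hat sr$ are cautious. As in Theorem 1(a), their set $A$ has $|A|\le2m\delta$.

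The actual error of ZVA is $s=\rho t=h(y')/h(y)$, and $|\log s|\le2\delta$. If $\rho=1$, then $s=t=\hat s$. Otherwise, $|\log t|\ge c-2\delta\ge2\delta$ for small $\varepsilon$, so $|\log\hat s|=2\delta$. In both cases,
$$
|\log s|\le|\log\hat s|\le e^{2\delta}|1-\hat s| .
$$
Bounding $d(y)$ by the second moment of $\log s$ and applying (7) to the auxiliary weights, we obtain
$$
\bar\Gamma\le e^{4\delta}\big(e^{4m\delta}-1\big)=O(\delta).
$$
Theorem 3 with $K=e^{2\delta}$ gives the first claim.

In the standard model, Cramer's rule expresses $\mu(y)$ as a ratio of finite linear combinations of powers of $\varepsilon$. Hence $\mu(y)\sim a(y)\varepsilon^{b(y)}$ with $a(y)>0$, for each $y\in\mathcal V\cup\mathcal F$. The ratio of two such monomials is either identically 1 or bounded away from 1 for small $\varepsilon$. $\square$

High-probability cycles also lengthen the runs. The next result shows that, among the schemes (3) with bounded $\bar R$, the order of the worst-case expected run length does not depend on the scheme.

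**Proposition 2** *For any weights with $\bar R<\infty$,*
$$
\frac{T}{8\bar R}\le\max_{y\in\mathcal V}\mathbb E_{\rm is}[\tau\mid Y_0=y]\le8\bar R\,T .
$$

*Proof* By the Cauchy–Schwarz inequality, $\mathbb P_{\rm is}[E\mid Y_0=y]\ge\mathbb P^*_y[E]^2/\bar R$ for each event $E$ determined by the path up to time $\tau$. The event $\{\tau\le2T\}$ has $\mathbb P^*_y$-probability at least $1/2$. Its IS probability is thus at least $1/(4\bar R)$ from every state, and geometric trials give the upper bound.

If $0<\theta<T/2$, then $\mathbb P^*_y[\tau>\theta]\ge1/2$ for some $y$, since geometric trials would otherwise give $T\le2\theta$. From this state, $\mathbb E_{\rm is}[\tau]\ge\theta/(4\bar R)$. Let $\theta\uparrow T/2$. $\square$

When $T$ is too large, thresholding can be combined with exact jumps out of sets of states, as used in [10, 11]. For example, let $S$ be the set of states visited so far, and let the process jump directly to its first state outside $S$. This defines a finite chain on pairs $(S,y)$, whose failure probability is still $\mu(y)$. For a $\kappa$-accurate $v$, Theorem 1 applies to it with the same bounds. A run then has at most $|\mathcal V|$ steps, each requiring the solution of a linear system with $|S|$ unknowns.

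## 5 Examples and lower bounds

The first two examples show that Theorems 1 and 2 of [8] become false if Assumption 1 is simply deleted. In both, $\mathbf 0$ leads to state 1 with probability one, and $v(\mathbf 0)=v(1)$.

*Example 1* From state 1, where a repair is being deferred, a further failure leads to state 2 or to state 3, at equal rates. From each of these, the system returns to 1 at rate 1, goes to $\mathbf 0'$ at rate $\varepsilon^3$, and fails at rate $\varepsilon^4$. In all three states, $\mu=\mu_0=\varepsilon/(1+\varepsilon)$. Take
$$
v(1)=\mu_0,\qquad v(2)=(1+\varepsilon)\mu_0,\qquad v(3)=(1-\varepsilon)\mu_0 .
$$
ZVA uses the probabilities $(1\pm\varepsilon)/2$ in state 1, and it agrees with $q^*$ in states 2 and 3. The sum (2) is therefore a geometric series in the number of returns to state 1, with ratio
$$
\frac1{(1-\varepsilon^2)(1+\varepsilon^3+\varepsilon^4)} .
$$
This ratio exceeds 1 for $0<\varepsilon\le1/2$. The variance is then infinite, although $v/\mu\to1$. With the same $v$ and $\kappa=(1+\varepsilon)/(1-\varepsilon)$, thresholded ZVA has relative variance at most $\kappa^4-1=8\varepsilon+O(\varepsilon^2)$, because $m=1$. $\square$

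*Example 2* From state 1, the system fails at rate $\varepsilon^2$ and moves to state 2 at rate 1. From state 2, it goes to $\mathbf 0'$ at rate $\gamma\varepsilon$ and returns to 1 at rate 1, where $\gamma>0$ is a constant. Then $\mu(1)\sim\mu(2)\sim\varepsilon/\gamma$, so the choice $v(1)=v(2)=\varepsilon$ satisfies $v=\Theta(\mu)$.

Let $x$ and $z$ be the probabilities of jumping from state 1 to $\mathcal F$ under $q^*$ and under $q$, respectively. We have $x\sim\gamma\varepsilon$, and (2) gives
$$
R(\mathbf 0)\ge\frac{x^2}{z}\sum_{i\ge0}\left(\frac{(1-x)^2}{1-z}\right)^i .
$$
The right side is always at least $x/(2z)$, and it is infinite when $z\ge2x$. ZVA has $z\sim\varepsilon$, so its variance is infinite for small $\varepsilon$ if $\gamma<1/2$. Thresholded ZVA has BRE for any constant $\kappa>\max(\gamma,1/\gamma)$.

More generally, BRE requires $\liminf z/\varepsilon>0$ and $\limsup z/\varepsilon\le2\gamma$. Neither $v$ nor the transitions out of state 1 depend on $\gamma$. So no rule that chooses $z$ from these data alone has BRE for every $\gamma$. Some further information, such as $\kappa$, is needed. $\square$

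We now show that the exponential dependence on $\min(m,\ell)$ cannot be avoided by rules of the same type as (4). A *local rule* chooses $q(y,\cdot)$ as a function of $y$, the row $p(y,\cdot)$, the whole function $v$, and $\kappa$. It must give positive probability to the useful transitions.

**Theorem 5** *For every $\kappa>1$, every integer $n\ge1$, and every local rule, there are a finite chain and a $\kappa$-accurate $v$, with $\ell=n+1$ and $m\le3n$, such that $R(\mathbf 0)\ge\kappa^{3n/4}$.*

*Proof* At $\theta=\kappa-1$, we have
$$
\left(\frac{\theta}{\sqrt{1+2\theta}-1}\right)^2=\frac{\kappa+\sqrt{2\kappa-1}}2>\frac{\kappa+\sqrt\kappa}2\ge\kappa^{3/4}.
$$
Choose $\theta\in(0,\kappa-1)$ for which the leftmost expression still exceeds $\kappa^{3/4}$. Next, choose an integer $N$ so large that $\alpha=\theta/(N-1)<1$ and $(1+\theta)/(1-\alpha)\le\kappa$. Finally, choose $\beta\in(0,\alpha]$ so small that
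$$
\omega=\frac{\theta+\beta}{\sqrt{1+2\theta}-1+\beta}
$$
satisfies $\omega^2\ge\kappa^{3/4}$.

The chain moves from $\mathbf 0$ to the first of $n$ hubs $y_1,\dots,y_n$, and $\mathcal F=\{y_{n+1}\}$. From hub $y_i$, it moves to one of $N$ satellites of that hub, chosen uniformly. One satellite is *good*, and leads to $y_{i+1}$ with probability $\beta$. Each other satellite leads to $\mathbf 0'$ with probability $\alpha$. In all remaining cases, the chain returns to $y_i$.

Put $x_i=(1+\theta/\beta)^{i-n-1}$. Substitution in the equations for $\mu$ shows that $\mu=x_i$ at hub $y_i$, that $\mu=(1+\theta)x_i$ at its good satellite, and that $\mu=(1-\alpha)x_i$ at its other satellites. Let $v=x_i$ at $y_i$ and at all its satellites, and let $v(\mathbf 0)=x_1$. This $v$ is $\kappa$-accurate, with $\ell=n+1$ and $m\le3n$.

The probabilities $q_1,\dots,q_N$ that the rule assigns to the satellites of a hub do not depend on which satellites are good. At each hub, declare good a satellite with the smallest probability, and call this probability $q_1$. Then $q_1\le1/N$.

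We may assume that $R(\mathbf 0)<\infty$, so that $R$ is finite everywhere. The second moment $M=\mu^2R$ satisfies $M(y)=\sum_{y'}p^2M(y')/q$. By the Cauchy–Schwarz inequality, $\sqrt{M(y)}\ge\sum_{y'}p\sqrt{M(y')}$. Write $\sigma_i=\sqrt{R(y_i)}$, with $\sigma_{n+1}=1$. Then $\sqrt M/x_i$ is at least
$$
B_1=(\theta+\beta)\sigma_{i+1}+(1-\beta)\sigma_i
$$
at the good satellite of $y_i$, and at least $B_2=(1-\alpha)\sigma_i$ at the others. We have $B_1\ge B_2$, because $\beta\le\alpha$. Using $\sum_k1/q_k\ge N^2$, the equation at the hub gives
$$
\sigma_i^2\ge\frac{B_1^2-B_2^2}{N^2q_1}+\frac{B_2^2}{N^2}\sum_{k=1}^N\frac1{q_k}\ge\frac{B_1^2+(N-1)B_2^2}{N}.
$$
Since $(N-1)(1-\alpha)^2\ge N-1-2\theta$, it follows that $\sqrt{1+2\theta}\,\sigma_i\ge B_1$. This means that $\sigma_i\ge\omega\sigma_{i+1}$. Hence $R(\mathbf 0)\ge\sigma_1^2\ge\omega^{2n}\ge\kappa^{3n/4}$. $\square$

For $\kappa$-accurate functions with $\ell$ positive values, the best worst-case value of $\log R(\mathbf 0)$ over local rules thus lies between $\tfrac34(\ell-1)\log\kappa$ and $4\ell\log\kappa$. Our last example shows that the constant 2 in the exponent of (6) is exact.

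*Example 3* Arrange $\mathcal F,1,\dots,n,\mathbf 0'$ on a line. Choose nearest-neighbor probabilities such that $\mu(i)=x_i=x_1\theta^{i-1}$, where $x_1,\theta\in(0,1)$. Give the transition into $\mathcal F$ its ideal weight $1/x_1$, and give all other useful transitions weight 1. These weights are cautious, and $e^{2|A|}=\zeta^{-2}$, where $\zeta=\theta^{n-1}$.

At the interior states $q=p$, so the second moment $M(i)$ is an affine function of $x_i$. The equation at state $n$ is $M(n)=\theta^2M(n-1)$. It gives $M(i)=Cx_1\big(x_i-x_n/(1+\theta)\big)$ for some $C$. The probability of jumping from 1 to $\mathcal F$ is $p_1=x_1(1-\theta)/(1-\theta x_1)$, and the equation at state 1 is
$$
M(1)=(1-p_1+p_1/x_1)\big[p_1x_1+(1-p_1)M(2)\big].
$$
Solving for $C$ and letting $x_1\to0$, we find
$$
C\to\frac{2-\theta}{1-\theta+\zeta/(1+\theta)},\qquad R(n)\to\frac{\theta(2-\theta)}{\zeta\,(1-\theta^2+\zeta)} .
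$$
If we then let $n\to\infty$ with $\zeta$ fixed, we have $\theta\to1$, and the last expression tends to $\zeta^{-2}=e^{2|A|}$. $\square$

## 6 Conclusion

Zero-variance approximation can fail on high-probability cycles because it reacts, at every passage, to differences in $v$ that may be nothing but error. Shrinking these differences by a known error bound removes the difficulty on every finite chain. The second moment is then controlled by the accuracy of $v$ and by the number of values that $v$ or $\mu$ takes. This gives VRE and BRE under the accuracy conditions of [8], with no assumption on cycles.

Several questions remain. We have taken $v$ and $\kappa$ as given, and obtaining them for a large system requires structural knowledge or preprocessing of the kind done in [11]. The constants $3/4$ and $4$ in the exponents do not match, and Theorem 5 does not cover samplers that use memory or branching. Finally, our results are analytical. How small a threshold can safely be used on realistic models is a matter for numerical study.

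## References

1. Awad, H.P., Glynn, P.W., Rubinstein, R.Y.: Zero-variance importance sampling estimators for Markov process expectations. *Mathematics of Operations Research* **38**(2), 358–388 (2013)
2. Blanchet, J., Glynn, P.: Efficient rare-event simulation for the maximum of heavy-tailed random walks. *Annals of Applied Probability* **18**(4), 1351–1378 (2008)
3. Donoho, D.L., Johnstone, I.M.: Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**(3), 425–455 (1994)
4. Juneja, S., Shahabuddin, P.: Fast simulation of Markov chains with small transition probabilities. *Management Science* **47**(4), 547–562 (2001)
5. Kazamaki, N.: *Continuous Exponential Martingales and BMO*. Lecture Notes in Mathematics 1579. Springer, Berlin (1994)
6. Khas'minskii, R.Z.: On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and its Applications* **4**, 309–318 (1959)
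7. L'Ecuyer, P., Blanchet, J.H., Tuffin, B., Glynn, P.W.: Asymptotic robustness of estimators in rare-event simulation. *ACM Transactions on Modeling and Computer Simulation* **20**(1), Article 6 (2010)
8. L'Ecuyer, P., Tuffin, B.: Approximating zero-variance importance sampling in a reliability setting. *Annals of Operations Research* **189**, 277–297 (2011). Statements are numbered as in the draft of January 21, 2009
9. Nakayama, M.K.: General conditions for bounded relative error in simulations of highly reliable Markovian systems. *Advances in Applied Probability* **28**, 687–727 (1996)
10. Novotny, M.A.: Monte Carlo algorithms with absorbing Markov chains: Fast local algorithms for slow dynamics. *Physical Review Letters* **74**, 1–5 (1995)
11. Reijsbergen, D., de Boer, P.T., Scheinhardt, W., Juneja, S.: Path-ZVA: General, efficient, and automated importance sampling for highly reliable Markovian systems. *ACM Transactions on Modeling and Computer Simulation* **28**(3) (2018). arXiv:1806.11255
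12. Shahabuddin, P.: Importance sampling for the simulation of highly reliable Markovian systems. *Management Science* **40**(3), 333–352 (1994)
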